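# Asymptotically optimal algorithms for $s$-bounded delay buffer management with a grace period

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bounded delay buffer management, packets with values and deadlines arrive online, and at most one is transmitted per step. An instance is $s$-bounded if every packet has at most $s$ admissible steps. For $s=2$, Kobayashi showed that the best deterministic competitive ratio with one step of lookahead is $(1+\sqrt{17})/4$. A switch can obtain lookahead by delaying all of its traffic, but then the packets it looks at are already in its buffer and could be transmitted. We ask what this freedom is worth.

We allow an online algorithm with lookahead $\ell\ge0$ to be up to $g$ steps late, and compare it with an offline optimum that is never late. For fixed $s\ge2$ and values in a fixed range $[1,W]$ with $W>1$, the optimal deterministic and randomized ratios are, as $g\to\infty$,
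$$1+(1+o(1))\frac{\lfloor s^2/4\rfloor\ln W}{2g(g+\ell)}\qquad\text{and}\qquad 1+(1+o(1))\frac{(s-1)^2\ln W}{8g(g+\ell)}.$$
Lookahead alone gives only $1+\Theta(1/\ell)$. For $s$-bounded instances with $K$ prescribed values, ratio $1$ is attainable if and only if $g\ge(K-1)(s-1)$. Neither randomization nor finite lookahead lowers this threshold.

## 1 Introduction

The *bounded delay buffer management* problem of Kesselman et al. [8] models a switch that supports Quality of Service. Each packet $p$ has a release time $r(p)$, a deadline $d(p)$ and a value $v(p)$. The switch transmits at most one packet per step and earns the values of the packets that meet their deadlines. An instance is *$s$-bounded* if $d(p)-r(p)+1\le s$ for all $p$, and *$s$-uniform* if equality always holds. The best deterministic competitive ratio is $(1+\sqrt5)/2$ for every bound $s\ge2$ [5, 12].

Böhm et al. [2] added *lookahead*: at time $t$, the algorithm knows all arrivals up to time $t+\ell$. Kobayashi [9] determined the best deterministic ratio for $s=2$ and $\ell=1$. His algorithm plans with packets that it can see but may not yet transmit.

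A switch with no knowledge of the future can run that algorithm one step behind real time, so that each packet is at most one step late. In this implementation, the rule against transmitting a visible packet is self-imposed. This leads to our question. *If every packet may be $g$ steps late, should this grace period simply be converted into lookahead, or is there a better use for it?* We have not found this question in the literature.

**Previous Results and Our Results.** For 2-bounded instances with $\ell=1$, Böhm et al. [2] proved a deterministic lower bound of $(1+\sqrt{17})/4$, which Kobayashi [9] matched. The journal version of [2] extends the lower bound to $1+\Omega(1/\ell)$ for general $\ell$.

We prove the following for $s$-bounded instances with $s\ge2$, grace period $g$ and lookahead $\ell$.

1. For fixed $s$ and values in a fixed range $[1,W]$, the optimal ratios as $g\to\infty$ are those displayed in the abstract (Theorem 4.4). Ratio $1+\varepsilon$ then requires a grace period of only $\Theta(1/\sqrt\varepsilon)$. Without a grace period, it requires lookahead $\Theta(1/\varepsilon)$.
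2. For all $W>1$, $\ell\ge0$ and $g\ge4s$, both optimal ratios are
$$1+\Theta\!\left(\frac{s}{g+\ell}\cdot\min\Big\{1,\frac{s\ln W}{g}\Big\}\right)$$
with absolute constants (Theorem 4.4). Converting the grace period into lookahead achieves the first factor. The second is the gain from being allowed to transmit early.
3. For any $K$ prescribed values, ratio $1$ is attainable exactly when $g\ge(K-1)(s-1)$ (Theorem 5.1).

All lower bounds use only $s$-uniform instances. We do not determine the exact ratio for small $g$ and unrestricted values, even for $s=2$ and $g=1$.

**Related Results.** Without a grace period, two values already exclude ratio $1$. Dürr and Kamali [4] found the exact randomized ratio for that case without lookahead. The closest work on resource augmentation that we know is by Kim [7], on optimal online FIFO policies with a larger buffer or a faster link, and by Jeżabek [6], on faster links in the bounded delay model. A grace period does not increase the long-run transmission rate.

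Several of our tools have precedents. We use the nested partial optima of [9]. Admission thresholds that grow exponentially with the queue length are standard in non-preemptive buffering [1]. Frame-by-frame comparisons in which the backlog acts as a price appear in the work of Neely [10]. Our lower bounds combine the chains that hide the future in [2] with martingale values, as in Chin and Fung [3].

## 2 Model Description

Time steps are $0,1,2,\dots$, and an input $\sigma$ is a finite list of packets with positive values. Throughout, $B=s-1\ge1$, and $r(p)\le d(p)\le r(p)+B$ for every packet $p$.

At time $t$, an online algorithm with grace period $g$ and lookahead $\ell$ knows all packets released by $t+\ell$. It may transmit one untransmitted packet $p$ with $r(p)\le t\le d(p)+g$, earning $v(p)$. The optimal offline algorithm $OPT$ may transmit $p$ only *on time*, that is, during $[r(p),d(p)]$.

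We write $V_A$ for the profit of $A$. An algorithm $A$ is *$R$-competitive*, where $R\ge1$, if $V_{OPT}\le R\cdot\mathbb E[V_A]$ on every input. Thus the adversary is oblivious. Our lower bounds also hold if an additive constant is allowed.

The algorithm knows $s$ and the set of permitted values. Let $R_{\rm det}$ and $R_{\rm rand}$ be the infima of the deterministic and randomized ratios when values lie in $[1,W]$, where $W>1$. We write $x^+=\max\{x,0\}$.

A set of packets is *feasible* if all of them can be transmitted on time. We often use the following fact.

$(*)$ A feasible set contains at most $n+B$ packets released during any $n$ consecutive steps.

## 3 Upper Bounds

### 3.1 Notation and Definitions for Algorithm

Order the packets by decreasing value, breaking ties by order of appearance, and write $p\succ p'$ if $p$ comes first. A set is *$e$-feasible* if it can be transmitted on time using only steps up to $e$. These sets form a transversal matroid.

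For a set $X$ of packets, the *partial optimum* $P(X,e)$ is obtained by scanning $X$ in the order $\succ$ and keeping each packet that preserves $e$-feasibility. For every $z$, it has as many packets of value greater than $z$ as any $e$-feasible subset of $X$. It depends only on the packets released by $e$.

The next lemma is a form of complementarity in assignment problems [11]. Its 2-bounded case is used in [9].

**Lemma 3.1.** *$P(X,e)\subseteq P(X,e+1)$, and the difference has at most one packet.*

*Proof.* A packet $p\in X$ lies outside $P(X,e)$ exactly when some maximum matching of $\{p'\in X:p'\succeq p\}$ to the steps up to $e$ misses $p$.

Suppose that a maximum matching $\mu$ for $e+1$ misses $p$, and let $\mu'$ be a maximum matching for $e$. If $|\mu'|<|\mu|$, deleting step $e+1$ from $\mu$ gives a maximum matching for $e$ that misses $p$. If $|\mu'|=|\mu|$ and $\mu'$ covers $p$, consider the alternating path from $p$ in $\mu\triangle\mu'$. It ends at a packet because $\mu$ is maximum. Switching $\mu'$ along it uncovers $p$ and keeps the same steps. This proves the inclusion.

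One more step increases the size of a maximum matching by at most one. ∎

Until Section 3.5, values lie in $[1,W]$ and $g>3B$. Put
$$T=g+\ell+1-B,\qquad Q=g-2B,\qquad \delta=\frac{\ln W}{g-3B}.$$
Our algorithm has two versions, which differ in a function $M$. Each has an associated constant $C$.

| Version | $M(v)$ | $C$ |
|---|---|---|
| deterministic | $B+\lfloor(\ln v)/\delta\rfloor$ | $\lfloor s^2/4\rfloor/2$ |
| randomized | $B+(\ln v)/\delta$ | $B^2/8$ |

Let $N(v)=\lfloor M(v)+\theta\rfloor$, where $\theta$ is uniform in $[0,1)$. In the deterministic version, $\theta$ has no effect. Both $M$ and $N$ are nondecreasing with values in $[B,Q]$, and $Q\le T$.

*Frame* $i\ge1$ consists of the steps from $(i-1)T$ to $\tau_i=iT-1$. Let $X_i$ be the set of packets released in it, and put
$$P_i(e)=P(X_i,e),\qquad P_i=P_i(\tau_i+B).$$
For $(i-1)T\le e\le\tau_i+B$, the *slack* at $e$ of a packet $p\in P_i(e)$ is
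$$\big(e-(i-1)T+1\big)-\big|\{p'\in P_i(e):p'\succeq p\}\big|.$$

We define accepted sets $A_i$ and backlogs $q_i$ inductively, starting from $q_0=0$. A packet $p\in X_i$ *passes at $e$* if $p\in P_i(e)$ and its slack at $e$ is at least $q_{i-1}+B-N(v(p))$. Let $A_i$ be the set of packets that pass at $\tau_i+B$, and let
$$q_i=(q_{i-1}+|A_i|-T)^+.$$
By Lemma 3.1, slack never decreases as $e$ grows. A packet that passes once therefore continues to pass and belongs to $A_i$. This lets the algorithm start transmitting $A_i$ before it has seen the whole frame.

### 3.2 Algorithm

---

**SlackTest ($ST$)**

**Initialize:** Draw $\theta$.

At time $t$, a packet $p\in X_i$ with $r(p)\le t$ is *ready* under the following condition.

- **Case 1 ($t+\ell<\tau_i$):** $p$ passes at $t$.
- **Case 2 ($t+\ell\ge\tau_i$):** $p\in A_i$.

Transmit an untransmitted ready packet with the earliest release time, if there is one.

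---

The algorithm is online. The number $q_{i-1}$ depends only on earlier frames, $P_i(t)$ depends only on released packets, and in Case 2 all of $X_i$ is known. A ready packet remains ready.

### 3.3 Overview of the Analysis

Let $v_{i,1}\ge v_{i,2}\ge\cdots$ be the values in $P_i$, and let $k_i(z)$ be the number of them that exceed $z$. Define $\bar q_0=0$ and
$$\bar q_i=\max\Big\{0,\ \max_{1\le j\le|P_i|}\min\{\bar q_{i-1}+j-T,\ M(v_{i,j})\}\Big\},\qquad \nu_i=T+\bar q_i-\bar q_{i-1}.\tag{1}$$
If $P_i$ is empty, then $\bar q_i=0$. Since $0\le\bar q_i\le Q\le T$ for all $i$, we have $\nu_i\ge0$.

**Lemma 3.2.** *We have $q_i=\lfloor\bar q_i+\theta\rfloor\le Q$. The expected number of packets in $A_i$ with value greater than $z$ is $\min\{\nu_i,k_i(z)\}$.*

*Proof.* The $j$th packet of $P_i$ has final slack $T+B-j$. It is therefore accepted exactly when $q_{i-1}+j-T\le N(v_{i,j})$, so $A_i$ is a prefix of $P_i$.

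Consider $\min\{q_{i-1}+j-T,N(v_{i,j})\}$. For $j\le|A_i|$, it equals $q_{i-1}+j-T$. For $j>|A_i|$, it is at most
$$N(v_{i,|A_i|+1})\le q_{i-1}+|A_i|-T$$
by integrality. Also $q_{i-1}\le T$ by induction. Hence $q_i$ satisfies recursion (1) with $N$ in place of $M$. The map $x\mapsto\lfloor x+\theta\rfloor$ fixes $0$ and commutes with maxima, minima and integer shifts. This proves the first claim.

By definition, $|A_i|\le T+q_i-q_{i-1}$. If this inequality is strict, then $q_{i-1}+|A_i|+1-T\le0$. Any further packet of $P_i$ would then be accepted, so $A_i=P_i$. Thus $A_i$ contains $\min\{T+q_i-q_{i-1},k_i(z)\}$ packets of value greater than $z$. The random integer $T+q_i-q_{i-1}$ lies in $\{\lfloor\nu_i\rfloor,\lceil\nu_i\rceil\}$ and has mean $\nu_i$. Since $k_i(z)$ is an integer, the second claim follows. ∎

Call frame $i$ *busy* if $\bar q_i>0$. Lemma 3.4 below shows that $ST$ transmits every accepted packet within the grace period. Lemma 3.7 gives prices $\pi_i$ such that
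$$\mathbb E[V_{ST}]\ge T\sum_{i\text{ busy}}\pi_i,\qquad V_{OPT}-\mathbb E[V_{ST}]\le C\delta e^{\delta s/2}\sum_{i\text{ busy}}\pi_i.\tag{2}$$
Together, these yield the upper bound.

**Theorem 3.3.** *Let $g>3B$ and $\ell\ge0$. On $s$-bounded inputs with values in $[1,W]$, each version of $ST$ has competitive ratio at most $1+C\delta e^{\delta s/2}/T$.*

### 3.4 Analysis

**Lemma 3.4.** *$ST$ transmits every accepted packet $p$ by time $r(p)+g$.*

*Proof.* Run the transmission rule as if packets never expired. Suppose that $p$ is not transmitted by $r+g$, where $r=r(p)$. It is ready at $r+g$, because $g+\ell\ge T-1$.

Let $t$ be the last time up to $r+g$ at which no packet released by $r$ is transmitted, allowing $t=-1$. Let $U$ be the set of accepted packets that are released by $r$ and are not ready at $t$. By the transmission rule, $U$ contains $p$ and all packets transmitted during $[t+1,r+g]$. Hence $|U|>r-t+g$. We show that $|U|\le r-t+g$.

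Let $i$ be the frame containing $t$. If $t=-1$, take $i=0$, $\tau_0=-1$ and $X_0=\varnothing$. No packet of $U$ belongs to an earlier frame.

*First suppose that $r\le\tau_i$.* Then $U\subseteq P_i$. If $t+\ell\ge\tau_i$, all packets of $U$ are released in $[t+1,r]$, and $(*)$ gives $|U|\le r-t+B$. Otherwise, frame $i$ begins at
$$\tau_i-T+1\ge t+\ell+2-T=t+1+B-g,$$
and $(*)$ gives $|U|\le r-t+g$.

*Next suppose that $r>\tau_i$.* We claim that
$$|U\cap X_i|\le\tau_i-t+\max\{B,q_i\}.\tag{3}$$
If $t+\ell\ge\tau_i$, these packets are released in $[t+1,\tau_i]$, and $(*)$ applies. Otherwise, a packet of $X_i$ is ready at $t$ exactly when it passes at $t$. There are two possibilities.

- Every packet of $P_i(t)$ passes. Then $U\cap X_i\subseteq P_i\setminus P_i(t)$, which has at most $\tau_i+B-t$ packets by Lemma 3.1.
- Some packet of $P_i(t)$ fails. Put $n=t-(i-1)T+1$. Since $N\ge B$, every packet whose position in $P_i(t)$ is at most $n-q_{i-1}$ passes. The failing packet has a later position, so at least $n-q_{i-1}$ packets pass. Therefore $|U\cap X_i|\le|A_i|-n+q_{i-1}\le T+q_i-n=\tau_i-t+q_i$.

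This proves (3). Let $j>i$ be the frame containing $r$. Frames $i+1,\dots,j-1$ contain at most $(j-1-i)T+q_{j-1}-q_i$ accepted packets. By $(*)$, frame $j$ contributes at most $r-(j-1)T+1+B$ packets to $U$. Adding the three bounds,
$$|U|\le r-t+\big(\max\{B,q_i\}-q_i\big)+q_{j-1}+B\le r-t+Q+2B=r-t+g.\qquad∎$$

Let $n_{OPT}(z)$ and $n_{ST}(z)$ be the expected numbers of packets of value greater than $z$ that the two algorithms transmit. Their integrals over $[0,W]$ are the expected profits. By Lemmas 3.2 and 3.4,
$$n_{ST}(z)=\sum_i\min\{\nu_i,k_i(z)\}.$$
Frame $i$ contributes at most $k_i(z)$ to $n_{OPT}(z)$. By $(*)$, frames $a,\dots,b$ together contribute at most $(b-a+1)T+B$.

**Lemma 3.5.** *For $0\le z<1$, we have $n_{ST}(z)\ge n_{OPT}(z)$, and $n_{ST}(z)$ is at least $T$ times the number of busy frames.*

*Proof.* Here $k_i(z)=|P_i|$. If frame $i$ is busy, a maximizing index $j$ in (1) satisfies $j\ge\nu_i$, so $|P_i|\ge\nu_i$. If $|P_i|>\nu_i$, then $j=|P_i|$ satisfies $\bar q_{i-1}+j-T>\bar q_i$. In that case, (1) forces $\bar q_i\ge M(v_{i,j})\ge B$.

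Consider a maximal run $a,\dots,b$ of busy frames. Since $\bar q_{a-1}=0$, each prefix $a,\dots,c$ contributes $(c-a+1)T+\bar q_c$ to $n_{ST}(z)$. Taking $c=b$ proves the second claim.

For the first claim, let $c$ be the last frame of the run with $|P_c|>\nu_c$, if there is one. Then $\bar q_c\ge B$, so $ST$ matches $OPT$ on this prefix. Every frame $i$ outside these prefixes contributes all of $|P_i|$ to $n_{ST}(z)$. ∎

For $1\le z<W$, call frame $i\ge1$ *$z$-full* if $\bar q_i>M(z)$ or $k_i(z)>\nu_i$. Frame $0$ is never full. Let $\partial(z)$ be the set of $i\ge0$ such that exactly one of frames $i$ and $i+1$ is $z$-full.

**Lemma 3.6.** *Let $1\le z<W$. Then $\bar q_i\ge M(z)$ for $z$-full frames, and $\bar q_i\le M(z)$ for all other frames. Moreover, $n_{ST}(z)$ is at least $T$ times the number of $z$-full frames, and*
$$n_{OPT}(z)-n_{ST}(z)\le\sum_{i\in\partial(z)}\Big(\frac B2-|\bar q_i-M(z)|\Big).$$

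*Proof.* If $\bar q_i>M(z)$, a maximizing index $j$ in (1) satisfies $j\ge\nu_i$ and $M(v_{i,j})>M(z)$. Thus $v_{i,j}>z$ and $k_i(z)\ge\nu_i$. If $k_i(z)>\nu_i$, taking $j=k_i(z)$ in (1) gives $\bar q_i\ge M(v_{i,j})\ge M(z)$.

Hence a full frame satisfies both $\bar q_i\ge M(z)$ and $k_i(z)\ge\nu_i$. By definition, every other frame satisfies the reverse inequalities. Such a frame contributes $k_i(z)$ to $n_{ST}(z)$ and causes no loss.

A maximal run $a,\dots,b$ of full frames contributes $(b-a+1)T+\bar q_b-\bar q_{a-1}$, where $\bar q_{a-1}\le M(z)\le\bar q_b$. This is at least $(b-a+1)T$. The contribution of the run to $n_{OPT}(z)$ exceeds it by at most
$$B-\bar q_b+\bar q_{a-1}=\Big(\frac B2-|\bar q_b-M(z)|\Big)+\Big(\frac B2-|\bar q_{a-1}-M(z)|\Big).$$
Summing over the runs completes the proof. ∎

Define the price of frame $i$ by
$$\pi_i=\sup\big(\{1\}\cup\{z:\text{frame }i\text{ is }z\text{-full}\}\big).$$
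Fullness is preserved when $z$ decreases. Thus frame $i$ is $z$-full for $1\le z<\pi_i$, and is not $z$-full for $z>\pi_i$.

**Lemma 3.7.** *The inequalities (2) hold.*

*Proof.* For the first inequality, integrate the lower bounds on $n_{ST}(z)$ in Lemmas 3.5 and 3.6. Each busy frame contributes $T+T(\pi_i-1)$.

The same lemmas give $V_{OPT}-\mathbb E[V_{ST}]\le\sum_{i\ge0}I_i$, where
$$I_i=\int_{\min\{\pi_i,\pi_{i+1}\}}^{\max\{\pi_i,\pi_{i+1}\}}\Big(\frac B2-|\bar q_i-M(z)|\Big)^+dz.$$
If $\bar q_i=0$, then $I_i=0$, since $M\ge B$. It remains to prove $I_i\le C\delta e^{\delta s/2}\pi_i$. The range of integration lies on one side of $\pi_i$. By Lemma 3.6, $M(z)\le\bar q_i$ for $z<\pi_i$, and $M(z)\ge\bar q_i$ for $z>\pi_i$.

In the randomized version, put $u=|\ln(z/\pi_i)|/\delta$. Continuity of $M$ gives $|\bar q_i-M(z)|\ge|M(\pi_i)-M(z)|=u$. Where the integrand is positive, $u<B/2$, so $z\le\pi_ie^{\delta s/2}$. Since $|dz|=\delta z\,|du|$,
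$$I_i\le\delta e^{\delta s/2}\pi_i\int_0^{B/2}\Big(\frac B2-u\Big)du=\delta e^{\delta s/2}\pi_i\,\frac{B^2}{8}.$$

In the deterministic version, $\bar q_i$ and $M(z)$ are integers. Fix an integer $0\le j<B/2$. The interior points of the range with $|\bar q_i-M(z)|=j$ lie in a single level set of $M$, which has logarithmic length at most $\delta$. They also satisfy
$$z\le\pi_ie^{(j+1)\delta}\le\pi_ie^{\delta s/2}.$$
This is clear for $z<\pi_i$. For $z>\pi_i$, right-continuity of $M$ gives $\bar q_i\le M(\pi_i)$, so $M(z)\le M(\pi_i)+j$, which implies it. Therefore
$$I_i\le\delta e^{\delta s/2}\pi_i\sum_{0\le j<B/2}\Big(\frac B2-j\Big)=\delta e^{\delta s/2}\pi_i\,\frac{\lfloor s^2/4\rfloor}{2}.\qquad∎$$

### 3.5 Unrestricted Values

When $W$ is very large, we convert the grace period into lookahead. We make no attempt to optimize the constant here.

**Lemma 3.8.** *Let $g,\ell\ge0$ and $T=g+\ell+1-B>0$. There is a deterministic $(1+B/T)$-competitive algorithm for $s$-bounded inputs with arbitrary values.*

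*Proof.* Put $L=g+\ell$ and $P(t)=P(\sigma,t)$, so that $P(\infty)$ is an optimal solution. At time $r(p)+g$, accept $p$ if $p\in P(r(p)+L)$. The accepted packets form a subset of $P(\infty)$. The earliest-deadline-first rule therefore transmits all of them within the shifted windows $[r(p)+g,d(p)+g]$.

Let $Z_t$ be the set of packets in $P(\infty)\setminus P(t)$ released by $t$. The set $P(t)\cup Z_t$ is $(t+B)$-feasible, and at most $|P(t)|$ packets fit into the steps up to $t$. Hence $|Z_t|\le B$.

We claim that if $p\in Z_t$, then $P(t)\setminus P(t-1)$ consists of a packet $m_t\succ p$. Otherwise, $Y=\{p'\in P(t):p'\succ p\}$ is $(t-1)$-feasible. Truncate all deadlines at $t$, and check Hall's condition for $Y\cup\{p\}$ on intervals. It holds for intervals ending before $t$, because $Y\cup\{p\}\subseteq P(\infty)$. It holds for $[a,t]$, because at most $t-a$ packets of $Y$ are released at or after $a$. So $Y\cup\{p\}$ is $t$-feasible, and the scan defining $P(t)$ would keep $p$, a contradiction.

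A rejected packet $p\in P(\infty)$ belongs to $Z_t$ for all $L+1$ times $t\in[r(p),r(p)+L]$. The total value of these packets is therefore at most
$$\frac{B}{L+1}\sum_t v(m_t)\le\frac{B}{L+1}V_{OPT}.$$
The ratio is at most $(L+1)/(L+1-B)=1+B/T$. ∎

## 4 Matching Lower Bounds

### 4.1 Inputs

In this section, $g,\ell\ge0$ are arbitrary. Put $D=g+B$ and $\Lambda=g+\ell+2B$.

Fix numbers $0\le w_0<\dots<w_K$. Let $j_1,\dots,j_n$ be a walk on $\{0,\dots,K\}$ with steps $\pm1$, and define
$$u_i=w_{j_i},\qquad c_i=w_{\min\{j_i+1,K\}},\qquad u_{n+1}=0.$$
Then $c_i\ge\max\{u_i,u_{i+1}\}$.

The input has $n$ consecutive *rounds*, each with steps numbered $1,\dots,\Lambda$. Round $i$ releases:

- a *batch* of $B$ packets of value $u_i$ at step $1$;
- a second such batch at step $B$;
- one *filler* of value $c_i$ at each of the steps $B+1,\dots,\Lambda$.

Every packet has $d(p)=r(p)+B$. Batches of value $0$ are omitted. Let
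$$F=\sum_{i=1}^n\big(Bu_i+(\Lambda-B)c_i\big),\qquad V^*=F+B\sum_{i=1}^n(u_i-u_{i+1})^+.$$

### 4.2 Analysis

**Lemma 4.1.** *We have $V_{OPT}\ge V^*$ and $V^*\le Bw_K+\Lambda\sum_ic_i$. For every deterministic online algorithm $A$, there are integers $h_i\in[0,D]$, each determined by $j_1,\dots,j_i$, such that*
$$V_A\le F+\sum_{i=1}^n(u_i-u_{i+1})h_i.$$

*Proof.* Put $b_0=0$. Put $b_i=B$ if $u_i>u_{i+1}$, and $b_i=0$ otherwise. In round $i$, transmit the first batch at steps $1,\dots,B$ if $b_{i-1}=0$. Transmit the second batch at steps $B+1,\dots,2B$ if $b_i=B$. Transmit each filler $b_i$ steps after its release. This schedule is on time and earns $F+\sum_iu_i(b_i-b_{i-1})=V^*$.

Since $\sum_i(u_i-u_{i+1})^+=u_1+\sum_i(u_{i+1}-u_i)^+$,
$$V^*=Bu_1+\sum_i\big(B\max\{u_i,u_{i+1}\}+(\Lambda-B)c_i\big)\le Bw_K+\Lambda\sum_ic_i.$$

Now consider $A$. Let $\alpha_i$ be the number of batch packets of round $i$ that it transmits, and $\lambda_i$ the number of fillers of round $i$ that it loses. Let $\beta_i$ be the number of packets from rounds up to $i$ that it transmits after round $i$, with $\beta_0=0$. Define
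$$h_i=(\beta_{i-1}+\alpha_i-B)^+.$$
The packets counted by $\beta_{i-1}+\alpha_i$ are all transmitted during steps $1,\dots,B+D$ of round $i$. Hence $h_i\le D$. At step $B+D$, the lookahead reaches only step $\Lambda$, so $h_i$ is determined by $j_1,\dots,j_i$.

Counting the transmissions during round $i$ gives
$$\beta_{i-1}+\alpha_i+(\Lambda-B-\lambda_i)-\beta_i\le\Lambda.$$
Together with $\lambda_i,\beta_i\ge0$, this implies $\lambda_i\ge h_i-\beta_i$. Thus $c_i\lambda_i\ge u_{i+1}\lambda_i\ge u_{i+1}(h_i-\beta_i)$. Also $\alpha_i\le B+h_i-\beta_{i-1}$. Consequently,
$$V_A\le F+\sum_i\big(u_i(h_i-\beta_{i-1})-u_{i+1}(h_i-\beta_i)\big),$$
and the terms containing $\beta$ cancel. ∎

Define
$$G=\sum_{i=1}^n\big(B(u_i-u_{i+1})^+-(u_i-u_{i+1})h_i\big).$$
By Lemma 4.1, $V_A\le V^*-G$. An $R$-competitive algorithm must therefore satisfy
$$G\le\Big(1-\frac1R\Big)\Lambda\sum_ic_i+O(1),\tag{4}$$
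where $O(1)$ is independent of $n$. For a randomized algorithm and a random walk independent of its coins, (4) holds in expectation.

**Lemma 4.2.** *Let $m=\lfloor s/2\rfloor$, $K=\lfloor D/m\rfloor+1$ and $1<\rho\le W^{1/K}$. Then*
$$1-\frac1{R_{\rm det}}\ge\frac{(s-m)(\rho-1)}{\Lambda\rho(\rho+1)}.$$

*Proof.* Take $w_j=\rho^j$ and $j_1=0$. The walk goes up after round $i$ if $h_i\ge mj_i$, and down otherwise. It stays in $\{0,\dots,K\}$, because $0\le h_i\le D<mK$.

Pair each move from $j$ to $j+1$ with the next move from $j+1$ to $j$. At most $K+1$ rounds remain unpaired. The two rounds of a pair contribute at least
$$(w_{j+1}-w_j)\big(mj+B-(m(j+1)-1)\big)=(s-m)(\rho-1)w_j$$
to $G$, and at most $(\rho+\rho^2)w_j$ to $\sum_ic_i$. Let $n\to\infty$ in (4). ∎

**Lemma 4.3.** *Let $K=\lceil2D/B\rceil$ and $1<\rho\le W^{1/K}$. Then*
$$1-\frac1{R_{\rm rand}}\ge\frac{B(\rho-1)}{2\Lambda\rho(\rho+1)}.$$

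*Proof.* We first allow arbitrary $K\ge1$ and $w_0,\dots,w_K$. Put $\Delta_j=w_j-w_{j-1}$ and $\gamma=(2\sum_{j=1}^K1/\Delta_j)^{-1}$. Draw the walk from the stationary Markov chain in which the consecutive pairs $(j-1,j)$ and $(j,j-1)$ each have probability $\gamma/\Delta_j$.

For $i<n$, we have $\mathbb E[(u_i-u_{i+1})^+]=K\gamma$. Condition on $j_1,\dots,j_i$ and on the coins of the algorithm, which together determine $h_i$. The conditional mean of $u_i-u_{i+1}$ is negative if $j_i=0$, zero if $0<j_i<K$, and $\Delta_K$ if $j_i=K$. The last event has probability $\gamma/\Delta_K$. Hence $\mathbb E[(u_i-u_{i+1})h_i]\le D\gamma$, and
$$\mathbb E[G]\ge n\gamma(BK-D)-O(1).\tag{5}$$

Now take $w_j=\rho^j$ and the stated $K$. Then $BK-D\ge BK/2$, and
$$\mathbb E[c_i]\le\gamma\sum_{j=1}^K\frac{\rho^j+\rho^{j+1}}{\Delta_j}=\gamma K\,\frac{\rho(\rho+1)}{\rho-1}.$$
Let $n\to\infty$ in (4). ∎

For $g=0$, Lemma 4.3 has $K=2$. Together with Lemma 3.8, it shows that lookahead alone gives ratio $1+\Theta(1/\ell)$ as $\ell\to\infty$, for fixed $s$ and $W$. With a grace period, we obtain our main result.

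**Theorem 4.4.** *Consider $s$-bounded inputs with values in $[1,W]$, where $s\ge2$ and $W>1$.*

*(a) For fixed $s$ and $W$, as $g\to\infty$ and uniformly in $\ell\ge0$,*
$$R_{\rm det}=1+\big(1+O(1/g)\big)\frac{\lfloor s^2/4\rfloor\ln W}{2g(g+\ell)},\qquad R_{\rm rand}=1+\big(1+O(1/g)\big)\frac{(s-1)^2\ln W}{8g(g+\ell)}.$$

*(b) For all $g\ge4s$ and $\ell\ge0$, both $R_{\rm det}-1$ and $R_{\rm rand}-1$ are within absolute constant factors of*
$$\frac{s}{g+\ell}\min\Big\{1,\frac{s\ln W}{g}\Big\}.$$

*Proof.* (a) Both $T$ and $\Lambda$ equal $(1+O(1/g))(g+\ell)$, and $\delta e^{\delta s/2}=(1+O(1/g))(\ln W)/g$. Theorem 3.3 gives the upper bounds.

For the lower bounds, use $R-1\ge1-1/R$ and take $\rho=W^{1/K}$, so that
$$\frac{\rho-1}{\rho(\rho+1)}=\big(1+O(1/g)\big)\frac{\ln W}{2K}.$$
In Lemma 4.2, $K=(1+O(1/g))g/m$ and $m(s-m)=\lfloor s^2/4\rfloor$. In Lemma 4.3, $K=(1+O(1/g))2g/B$. Substitution gives the two lower bounds.

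(b) Here $T\ge\frac34(g+\ell)$, $\Lambda\le\frac32(g+\ell)$ and $\delta\le4(\ln W)/g$. For the upper bound on $R_{\rm det}$, use Theorem 3.3 if $s\ln W\le g$, in which case $e^{\delta s/2}\le e^2$. Otherwise use Lemma 3.8.

For the lower bound on $R_{\rm rand}$, apply Lemma 4.3 with $\rho=\min\{2,W^{1/K}\}$. Then $K\le6g/s$, $\rho(\rho+1)\le6$ and $\rho-1\ge\min\{1,(\ln W)/K\}$. Since $R_{\rm rand}\le R_{\rm det}$, the claim follows. ∎

## 5 Finitely Many Values

Suppose that the permitted values are $0<w_1<\dots<w_K$. We use the following deterministic algorithm, which needs no lookahead.

---

**GradedDeadlines ($GD$)**

An untransmitted packet $p$ of value $w_j$ is *alive* during $[r(p),\,d(p)+(j-1)B]$. At each time, transmit an alive packet with the smallest original deadline $d(p)$, breaking ties in favor of larger value.

---

**Theorem 5.1.** *Fix $s\ge2$, $\ell\ge0$ and any $K$ distinct positive values, and consider $s$-bounded inputs with these values. If $g\ge(K-1)(s-1)$, then $GD$ is $1$-competitive. If $g<(K-1)(s-1)$, then the optimal ratio exceeds $1$, even for randomized algorithms.*

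*Proof.* Suppose first that $g<(K-1)B$. Use the random input of Lemma 4.3 with the given values and $w_0=0$. Since $BK>D$, (5) gives $\mathbb E[G]=\Omega(n)$, whereas $\sum_ic_i\le nw_K$. By (4), $1-1/R$ is at least a positive constant that does not depend on the algorithm.

Now let $g\ge(K-1)B$, so that $GD$ respects the grace period. Fix $j$ and put $c=(j-1)B$. Call a packet *high* if its value is at least $w_j$, and *low* otherwise. We show that $GD$ transmits at least as many high packets as $OPT$. Multiplying these inequalities by $w_j-w_{j-1}$, with $w_0=0$, and summing over $j$ proves the theorem.

Suppose that $GD$ transmits a low packet $p'$ at time $t$ while a high packet $p$ is alive. The tie-breaking rule gives $d(p')<d(p)$, and $p'$ being alive gives $t\le d(p')+c-B$. Hence
$$r(p)\ge d(p)-B\ge d(p')+1-B\ge t+1-c.\tag{6}$$

If $GD$ loses no high packet, we are done. Otherwise, let $d$ be the largest deadline of a lost high packet. Let $t$ be the last time up to $d+c$ at which $GD$ does not transmit a high packet with deadline at most $d$, allowing $t=-1$.

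The lost packet is alive at time $d+c$, so $GD$ then transmits a packet with deadline at most $d$. That packet is high, since otherwise (6) would put the release of the lost packet after $d$. Thus $J=[t+1,d+c]$ is nonempty.

Let $Y$ be the set of high packets with deadline at most $d$ that are alive at some time in $J$. We claim that every $p\in Y$ satisfies $r(p)\ge t+1-c$. This is clear if $r(p)>t$. Otherwise $p$ is alive at $t$, so $GD$ transmits a packet with deadline at most $d$ at time $t$. That packet is low by the choice of $t$, and (6) applies.

The windows of all packets in $Y$ therefore lie in $[t+1-c,d]$, which has $|J|$ steps. Hence $OPT$ transmits at most $|J|$ packets of $Y$. On the other hand, $GD$ transmits $|J|$ packets of $Y$ during $J$.

Every lost high packet $p$ with $d(p)+c>t$ belongs to $Y$. Repeat the construction for the remaining lost high packets, which satisfy $d(p)+c\le t$. This gives disjoint intervals $J_1,J_2,\dots$ and sets $Y_1,Y_2,\dots$ that cover all lost high packets. Every high packet outside $\bigcup_aY_a$ is transmitted by $GD$ outside $\bigcup_aJ_a$.

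The number of high packets transmitted by $OPT$ is thus at most $\sum_a|J_a|$ plus the number of high packets that $GD$ transmits outside these intervals. This sum is the number of high packets transmitted by $GD$. ∎
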